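# Weighted Lovász Theta Beyond Bounded Treewidth: One Added Biclique Is Easy, Three Encode Every Bounded Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract** Clique tree conversion computes the weighted Lovász number of an $n$-vertex graph of bounded treewidth to $L$ digits in $O(n^{1.5}L)$ time. The stable set problem that it relaxes stays easy on the larger class of graphs of bounded clique-width, and we ask whether the relaxation does too. We start from a graph of bounded treewidth and completely join pairs of vertex classes according to a fixed pattern graph. If the complement of the pattern is chordal, the $O(n^{1.5}L)$ bound survives, although there may be $\Theta(n^2)$ constraints. For every other pattern, exact semidefinite descriptions of the theta body can require blocks of linear size, and every bounded linear program reduces to the weighted problem. With three added bicliques, every bounded semidefinite program does. These reductions produce graphs of linear size, with weights of logarithmic length in the size and inverse accuracy. We also separate two bicliques from three unconditionally, by the size of approximate conversions.

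## 1 Introduction

Let $G$ be a graph on $\{1,\dots,n\}$ with vertex weights $w\ge0$. Its weighted Lovász number $\vartheta(G,w)$ [1,2] is the value of

$$
\begin{aligned}
\text{maximize}\quad & \textstyle\sum_i w_iX[i,i]\\
\text{subject to}\quad & X[0,0]=1,\quad X[0,i]=X[i,i] && \forall i\in\{1,\dots,n\},\\
& X[i,j]=0 && \forall (i,j)\in E(G),\\
& X\succeq0.
\end{aligned}\tag{LT}
$$

The vectors $x=(X[i,i])_{i=1}^n$ of feasible matrices form the *theta body* $\mathrm{TH}(G)$.

Zhang and Lavaei [3] proved that a semidefinite program (SDP) of bounded treewidth can be solved to $L$ digits in $O(n^{1.5}L)$ time if it is *decoupled*, meaning that each constraint reads a single bag of the tree decomposition. The Lovász number of a graph of bounded treewidth is one of their main examples.

Problem (LT) relaxes the maximum weight stable set problem. That problem can be solved in linear time on graphs of bounded *clique-width*, given a decomposition [4]. Clique-width extends treewidth to dense graphs whose cuts consist of a few complete bipartite graphs, or *bicliques*. Does the guarantee for the relaxation extend in the same way?

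### 1.1 Dense overlays of sparse graphs

We study the question on graphs whose dense part has a fixed description.

**Definition 1 (Overlay)** Let the *pattern* $\Pi$ be a simple graph on the *labels* $\{1,\dots,k\}$. A $\Pi$*-overlay* of a *base* graph $B$ is obtained by giving some vertices of $B$ one label each, and then joining every two vertices whose labels are adjacent in $\Pi$.

The pattern $rK_2$, consisting of $r$ disjoint edges, adds $r$ vertex-disjoint bicliques. We call $\Pi$ *co-chordal* if its complement is chordal. Every complete multipartite pattern is co-chordal. The pattern $2K_2$ is not, since its complement is a 4-cycle.

For fixed $\Pi$, overlays of graphs of bounded treewidth have bounded clique-width. Indeed, the base has bounded clique-width [5], and we can carry the labels through its construction and add the bicliques last. Our hard instances even have a base of bounded *bandwidth*: its vertices can be numbered so that adjacent vertices have numbers differing by $O(1)$.

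### 1.2 Conversions as lifts

Clique tree conversion [6] replaces one large matrix variable by many small ones. The following notion covers all reformulations of that kind, with any auxiliary variables and any linear coupling.

**Definition 2 (Lift)** A *lift* of a convex set expresses it as an affine image of an affine slice of $\mathbb S_+^{\beta_1}\times\cdots\times\mathbb S_+^{\beta_r}$. The factors are its *blocks*, and the $\beta_j$ are their sizes.

We say that two sets are *within* $\epsilon$ of each other if each point of either has a point of the other at $\ell_\infty$-distance at most $\epsilon$.

### 1.3 Main results

Our first result extends the guarantee of [3] to a class of dense graphs.

**Theorem 1** *Let $\Pi$ be co-chordal, and let $G$ be an $n$-vertex $\Pi$-overlay. Suppose we are given its labels and a tree decomposition of its base with at most $n$ bags, each of size at most $\omega$. Then (LT) is equivalent to a decoupled SDP that can be solved to $L$ digits in*
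$$O(k^{8}\omega^{6.5}n^{1.5}L)\text{ time and }O(k^5\omega^4n)\text{ memory}.$$
*Moreover, $\mathrm{TH}(G)$ has a lift with at most $kn$ blocks of size at most $\omega+1$.*

*Proof* See Section 3. □

For the converse, consider a general bounded SDP over $X\in\mathbb S^d$:
$$
\text{maximize }\ C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \ (i\le m),\quad X[j,j]\le1\ \ (j\le d),\quad X\succeq0.\tag{SDP}
$$
We assume that it is feasible, with value OPT, and that the data are rational numbers in $[-1,1]$. Any SDP with a known bound on an optimal solution can be scaled into this form. Let $s$ be $d+m$ plus the number of nonzeros in the data. Diagonal data give a linear program.

**Theorem 2** *Suppose that either*

- *(a) the data matrices are diagonal and $\Pi$ is a fixed pattern that is not co-chordal; or*
- *(b) the data matrices are arbitrary and $\Pi=3K_2$.*

*Given $0<\epsilon<1$, we can construct a $\Pi$-overlay $H$ with $O(s)$ vertices and a base of bounded bandwidth, together with positive integer weights $w$ and integers $w_0$ and $D>0$, with the following property. For every $x\in\mathrm{TH}(H)$ with $w^Tx\ge\vartheta(H,w)-1$, there is an $X\succeq0$ with diagonal at most $1$ such that*
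$$
|A_i\bullet X-b_i|\le\epsilon\quad\forall i,\qquad\quad \mathrm{OPT}-\epsilon\ \le\ \frac{\vartheta(H,w)-w_0}{D}\ \le\ C\bullet X+\epsilon.\tag{1}
$$
*Each entry of $X$ on the diagonal or in the sparsity pattern of the data is given, to within $\epsilon$, by an explicit linear function of at most six coordinates of $x$. All the integers have $O(\log(s/\epsilon))$ bits. After the data are read, the construction takes $s\cdot\mathrm{polylog}(s/\epsilon)$ time.*

*Proof* See Section 6. □

Suppose that such points $x$ could be found on $N$-vertex graphs of bounded clique-width in $N^{1.5}$ time, up to a polynomial in the length of the weights. Then every instance of (SDP) could be solved, in the sense of (1), in $s^{1.5}\,\mathrm{polylog}(s/\epsilon)$ time. We know of no such algorithm even for sparse linear equations.

Our last result shows that the steps from one biclique to two, and from two to three, are both visible without any complexity assumption.

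**Theorem 3**

- *(a) Let $\Pi$ be fixed and not co-chordal. For infinitely many $N$ there is an $N$-vertex $\Pi$-overlay $H$, with a base of bounded bandwidth, such that every lift of $\mathrm{TH}(H)$ has a block of size $\Omega(N)$.*
- *(b) Let $G$ be an $n$-vertex $2K_2$-overlay of a graph of treewidth less than $\omega$, and let $0<\epsilon<1$. Some set within $\epsilon$ of $\mathrm{TH}(G)$ has a lift with $O(n^3/\epsilon)$ blocks of size at most $2\omega+2$.*
- *(c) There is a constant $c$ such that, for infinitely many $N$, some $N$-vertex $3K_2$-overlay $H$ with a base of bounded bandwidth has the following property. If a set is within $N^{-c}$ of $\mathrm{TH}(H)$, then each of its lifts with blocks of size at most $N^{1/4}$ has $\exp(\Omega(N^{1/4}))$ blocks.*

*Proof* See Section 7. □

By Theorems 1 and 3(a), bounded treewidth of the base guarantees an exact conversion with bounded blocks if and only if $\Pi$ is co-chordal.

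*Remark 1* The negative results concern the weighted problem and the theta body. We make no claim about the time needed for unit weights.

### 1.4 Related work

*Small treewidth.* The guarantee of [3] was extended by Zhang [7] to chordal conversion without overlap constraints, and Gu and Song [8] made the total time nearly linear in $n$. For (LT), these results require $G$ itself to have small treewidth. Tang and Toh [9] allow data matrices that are sparse plus low-rank. A biclique is different: its adjacency matrix has low rank, but it imposes a separate constraint for every edge.

*Hardness of structured problems.* Theorem 2 is in the spirit of the reductions of Kyng and Zhang [10] for structured linear systems, and of Ding, Kyng and Zhang [11] for two-commodity flow. We are not aware of earlier results of this kind for the Lovász number under bounded clique-width.

*Lifts with small blocks.* Parts (a) and (c) of Theorem 3 rest on lower bounds of Averkov [12] and of Song and Parrilo [13]. Our contribution is to find their hard sets inside these theta bodies.

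*Techniques.* The gadget of Section 4 is a local version of the conflict graph of Feige et al. [14]. Such graphs relate $\vartheta$ to quantum correlations in [15]. Linear relations among unit vectors define faces of the set of correlation matrices [16]. A biclique acts as a hidden orthogonal projection, so our results mirror the classical contrast between two projections, which have a normal form [17], and three, which can generate all operators [18].

## 2 Preliminaries

A point $x$ lies in $\mathrm{TH}(G)$ exactly when it has a *representation*: a unit vector $h$ and vectors $v_i$ with $\langle h,v_i\rangle=\|v_i\|^2=x_i$, and with $v_i\perp v_j$ on every edge. For a clique $Q$, expanding the square gives
$$
\Big\|h-\sum_{i\in Q}v_i\Big\|^2=1-\sum_{i\in Q}x_i.\tag{2}
$$

Define $X^\circ$ by $X^\circ[0,0]=1$ and $X^\circ[0,i]=X^\circ[i,0]=X^\circ[i,i]=1/(4n)$, with zeros elsewhere. It is feasible in (LT) for every $G$. The inequality $y^2+2ty\ge y^2/2-2t^2$ shows that
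$$X^\circ\succeq I/(8n).\tag{3}$$

We use the following published results.

**Proposition 1** *(i) [19] A positive semidefinite matrix whose off-diagonal nonzeros lie in a chordal graph is a sum of positive semidefinite matrices supported on the maximal cliques of that graph.*

*(ii) [20] A symmetric matrix specified on the bags of a tree decomposition has a positive semidefinite completion if and only if its submatrix on each bag is positive semidefinite.*

**Proposition 2** *[3, Theorem 1] A decoupled SDP of order $n$, with bags of size at most $\omega$, linearly independent constraints, and strictly feasible primal and dual, can be solved to $L$ digits in $O(\omega^{6.5}n^{1.5}L)$ time and $O(\omega^4n)$ memory.*

**Proposition 3** *[12] Every lift of $\mathrm{conv}\{(t,t^2,\dots,t^{2d}):-1\le t\le1\}$ has a block of size at least $d+1$.*

Averkov states this for the moment cone. A lift of its compact base homogenizes to a lift of the cone.

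**Proposition 4** *[13] Let $\mathcal D=\{X-I/d:X\in\mathbb S^d_+,\ \operatorname{tr}X=1\}$, and let $\mathcal D\subseteq\mathcal S\subseteq2\mathcal D$. Every lift of $\mathcal S$ with blocks of size at most $\beta$ has $\exp(\Omega(\min\{\sqrt d,\,d/\beta\}))$ blocks.*

From Section 4 onward, implied constants may depend on $\Pi$.

## 3 Decoupling a co-chordal overlay

We use chordality twice. A chordal decomposition removes the dense constraints, and a chordal completion handles the sparse ones.

*Proof (Theorem 1)* Let $S_1,\dots,S_\kappa$ be the maximal cliques of the complement of $\Pi$. That graph is chordal, so $\kappa\le k$. Let $V_c$ consist of the index $0$, all unlabeled vertices, and all vertices with a label in $S_c$.

Let $\Gamma$ be the graph on $\{0,\dots,n\}$ that contains every pair except those with adjacent labels. It arises from the complement of $\Pi$ by replacing vertices with cliques and adding universal vertices. Hence $\Gamma$ is chordal, and each of its cliques lies in some $V_c$.

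By Proposition 1(i), a matrix $X$ is positive semidefinite and vanishes on all pairs with adjacent labels if and only if
$$X=X_1+\dots+X_\kappa,\qquad X_c\succeq0\text{ supported on }V_c.$$
Substitute this sum into (LT), and delete the constraints for those pairs. Regard $X_1,\dots,X_\kappa$ as the diagonal blocks of one matrix variable, of order at most $k(n+1)$.

Replace each bag $J$ of the base by
$$\{(i,c):1\le c\le\kappa,\ i\in(J\cup\{0\})\cap V_c\}.$$
This gives a tree decomposition with bags of size at most $k(\omega+1)$. Every remaining constraint reads a single bag.

The remaining constraints are nonzero and involve disjoint sets of entries, so they are linearly independent. The choice $X_c=X^\circ[V_c,V_c]/\kappa$ is strictly feasible. For the dual, give each constraint $X[i,i]-X[0,i]=0$ a multiplier larger than $\max_i w_i$, and give $X[0,0]=1$ a sufficiently large multiplier. The slack matrix is then positive definite, by the Schur complement. Proposition 2 now gives the time and memory bounds.

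Finally, apply Proposition 1(ii) to each $X_c$ separately. This gives a lift with one block for each $c$ and each bag, indexed by $(J\cup\{0\})\cap V_c$. □

## 4 Vector programs inside the theta body

All of our negative results pass through one intermediate problem.

**Definition 3 (Vector program)** A *vector program over* $\Pi$ has variables $u_1,\dots,u_N$ in the unit ball of a Euclidean space of arbitrary finite dimension. There are three kinds of constraints:

1. (Equations) $\sum_a\lambda_au_a=0$, with at most four terms and real coefficients in $[-1,1]$.
2. (Unit variables) $\|u_a\|^2=1$ for specified $a$.
3. (Labels) Some variables carry a label, and $\langle u_a,u_b\rangle=0$ whenever the labels are adjacent in $\Pi$.

An $\eta$*-solution* consists of vectors in the unit ball that violate each constraint by at most $\eta$, in norm or absolute value. A $0$-solution is *exact*. The program is *banded* if each variable occurs in $O(1)$ equations and the indices in each equation differ by $O(1)$.

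Every assignment is a $4$-solution, so we always assume $\eta\le4$. To *introduce* a linear expression means to add a new variable and an equation setting it equal to that expression.

### 4.1 From vector programs to overlays

**Lemma 1** *Given a banded vector program over $\Pi$ with $N$ variables, we can construct a $\Pi$-overlay $H$ with $\Theta(N)$ vertices and a base of bounded bandwidth, together with affine functions $\delta,\phi,r_1,\dots,r_N$ on $\mathbb R^{V(H)}$. Their linear coefficients are $O(1)$, and each $r_a$ is a sum of two coordinates. For a suitable constant $c_0\ge1$:*

1. *Every exact solution yields an $x\in\mathrm{TH}(H)$ with $\delta(x)=\phi(x)=0$ and $r_a(x)=\|u_a\|^2$ for all $a$.*
2. *Every $x\in\mathrm{TH}(H)$ satisfies $\delta(x)\ge0$ and*
$$\psi(x)\equiv\phi(x)+c_0N\sqrt{\delta(x)}\ge0.$$
*Moreover, some $O(\sqrt{\psi(x)})$-solution has $\|u_a\|^2=r_a(x)$ for all $a$.*

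*Proof* For each labeled variable $u$, first introduce $u/\sqrt k$ and move the label to it. This changes errors by a constant factor. In an exact solution, every labeled variable now has squared norm at most $1/k$.

*The graph.* We will write each variable as the midpoint of two unit vectors. Let $F$ have two nodes for each variable, and join two distinct nodes if their variables coincide or share an equation. Let $e_a$ be the edge between the two nodes of $u_a$.

The base has two adjacent vertices $i^+,i^-$ for each node $i$ of $F$. For each edge $ij$ of $F$, it has four mutually adjacent vertices $ij^{\sigma\tau}$, where $\sigma,\tau\in\{+,-\}$. The vertex $ij^{\sigma\tau}$ is also adjacent to $i^{-\sigma}$ and $j^{-\tau}$. Listing these gadgets in the order of the variables gives bounded bandwidth. If $u_a$ has a label, give that label to $e_a^{++}$ and $e_a^{--}$. This defines $H$.

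*The functions.* Let $\delta(x)$ be the sum of $1-\sum_{v\in Q}x(v)$ over all cliques $Q$ of the forms
$$
\{i^+,i^-\},\qquad\{i^{-\sigma},ij^{\sigma+},ij^{\sigma-}\},\qquad\{j^{-\tau},ij^{+\tau},ij^{-\tau}\}.\tag{4}
$$
Put
$$
r_a(x)=x(e_a^{++})+x(e_a^{--}),\qquad\rho_{ij}(x)=\sum_{\sigma,\tau}\sigma\tau\,x(ij^{\sigma\tau}),\qquad\rho_{ii}=1,
$$
and
$$
\phi(x)=\sum_{\text{equations}}\frac14\sum_{i,j}\lambda_i\lambda_j\rho_{ij}(x)+\sum_{u_a\text{ unit}}\big(1-r_a(x)\big).\tag{5}
$$
In the inner sum, $i$ and $j$ range over the nodes of the variables in the equation. Each node inherits the coefficient of its variable.

*Statement 1.* Take a unit vector $z$ orthogonal to all the $u_a$. Assign to the two nodes of $u_a$ the unit vectors $u_a\pm\sqrt{1-\|u_a\|^2}\,z$. Write $\xi_i$ for the vector of node $i$, and $K$ for the span of these vectors.

In new dimensions, choose orthogonal vectors $h_1,\dots,h_k$ of squared norm $1/k$, and put $h=\sum_ch_c$. For each edge $ij$ of $F$, put $r=\|(\xi_i+\xi_j)/2\|^2$ and
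$$
\mu_{ij}=\begin{cases}kr\,h_c+\sqrt{r-kr^2}\,f_{ij}&\text{if }ij=e_a\text{ and }u_a\text{ has label }c,\\ r\,h+\sqrt{r-r^2}\,f_{ij}&\text{otherwise.}\end{cases}
$$
Here each $f_{ij}$ is a unit vector in a further new dimension. In both cases $\mu_{ij}\perp K$ and $\|\mu_{ij}\|^2=\langle h,\mu_{ij}\rangle=r$. Thus $2\mu_{ij}-h$ is a unit vector whose inner product with $h$ is $\rho\equiv\langle\xi_i,\xi_j\rangle$. Define
$$
v(i^\sigma)=\tfrac12(h+\sigma\xi_i),\qquad v(ij^{\sigma\tau})=\tfrac14\big(h+\sigma\xi_i+\tau\xi_j+\sigma\tau(2\mu_{ij}-h)\big).
$$
Expanding gives
$$
\langle v(ij^{\sigma\tau}),v(ij^{\sigma'\tau'})\rangle=\tfrac1{16}\big[(1+\sigma\sigma')(1+\tau\tau')+\rho(\sigma+\sigma')(\tau+\tau')\big].
$$
So the four vectors of an edge are orthogonal. Each has squared norm $(1+\sigma\tau\rho)/4$, which equals its inner product with $h$.

We also have $v(i^\sigma)=v(ij^{\sigma+})+v(ij^{\sigma-})$, and likewise for $j$. This gives the remaining conditions for the base, and shows that the vectors of each clique in (4) sum to $h$.

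The labeled vertices receive the vectors $(\mu_{e_a}\pm u_a)/2$. For adjacent labels, the $\mu$'s are orthogonal by construction and the $u$'s by assumption. We therefore have a representation of a point $x\in\mathrm{TH}(H)$ with $\delta(x)=0$, $r_a(x)=\|u_a\|^2$ and $\rho_{ij}(x)=\langle\xi_i,\xi_j\rangle$. Each equation contributes $\|\sum_a\lambda_au_a\|^2=0$ to (5), so $\phi(x)=0$.

*Statement 2.* Take a representation of $x$. By (2), we have $\delta\ge0$, and the vectors of each clique in (4) sum to within $\sqrt\delta$ of $h$. Define
$$
\xi_i=v(i^+)-v(i^-),\qquad u_a=v(e_a^{++})-v(e_a^{--}).
$$
Then $\|u_a\|^2=r_a(x)\le1$, and the label constraints hold exactly. Also $0\le1-\|\xi_i\|^2\le\min\{1,\delta\}\le\sqrt\delta$.

Fix an edge $ij$, and put
$$\xi_i'=\sum_{\sigma,\tau}\sigma\,v(ij^{\sigma\tau}),\qquad \xi_j'=\sum_{\sigma,\tau}\tau\,v(ij^{\sigma\tau}).$$
These vectors have norm at most $1$ and inner product $\rho_{ij}(x)$. Subtracting the sums over two triangles in (4) gives $\|\xi_i-\xi_i'\|\le2\sqrt\delta$, and likewise for $j$. Hence
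$$|\langle\xi_i,\xi_j\rangle-\rho_{ij}(x)|\le4\sqrt\delta.$$
If $ij=e_a$, then $u_a=(\xi_i'+\xi_j')/2$ lies within $2\sqrt\delta$ of $(\xi_i+\xi_j)/2$.

Consequently, each equation's term in (5) differs from $\|\sum_a\lambda_au_a\|^2$ by $O(\sqrt\delta)$. For a suitable $c_0$,
$$
\sum_{\text{equations}}\Big\|\sum_a\lambda_au_a\Big\|^2+\sum_{u_a\text{ unit}}(1-\|u_a\|^2)\le\psi(x).
$$
All terms on the left are nonnegative, and those in the second sum are at most $1$. So $\psi(x)\ge0$, and every violation is at most $\sqrt{\psi(x)}$. □

### 4.2 Patterns that are not co-chordal

From now on, $2K_2$ has the edges $\{1,3\}$ and $\{2,4\}$, and $3K_2$ has the further edge $\{5,6\}$.

**Lemma 2** *Let $\Pi$ be fixed and not co-chordal. A banded vector program over $2K_2$ can be extended to a banded program over $\Pi$, larger by a constant factor. Every exact solution of the old program extends to the new one. Every $\eta$-solution of the new program restricts to an $O(\eta)$-solution of the old one.*

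*Proof* The pattern $\Pi$ has an induced subgraph $\overline{C_j}$, the complement of the cycle $1,2,\dots,j$, for some $j\ge4$. We use only these labels. Since $2K_2=\overline{C_4}$, it suffices to pass from $\overline{C_j}$ to $\overline{C_{j+1}}$.

For each variable $u$ with label $1$ or $j$, move its label to a new variable $u'$. Add a variable $u''$ with label $j+1$, and the equation $u/2=u'+u''$.

Given an exact solution in a space $K$, embed it in $K\oplus K$ by $u\mapsto(u,0)$, and put
$$u'=\tfrac12(u,\pm u),\qquad u''=\tfrac12(0,\mp u).$$
Take the upper sign for label $1$ and the lower sign for label $j$. The old orthogonalities persist. The signs make labels $1$ and $j$ orthogonal, and label $j+1$ is orthogonal to labels $2,\dots,j-1$. These are all the new requirements.

Conversely, each old orthogonality involving $u$ is with a label in $\{2,\dots,j-1\}$. The new program imposes it on both $u'$ and $u''$. It therefore holds for $u$ up to $O(\eta)$. □

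## 5 Sending many constraints through a few bicliques

The equations of a banded program only relate nearby variables. We now show that labels can enforce arbitrarily many constraints between distant ones.

### 5.1 An illustrative example

*Example 1 (Frequencies)* Say that $p$ has *frequency* $t$ if there is a $q$ such that
$$p,\qquad q,\qquad \tfrac12(p+q),\qquad\tfrac12(tp-q)\tag{6}$$
carry the labels $1,3,2,4$, in this order. Let $p'$ have frequency $t'$, with partner $q'$.

The first biclique gives $\langle p,q'\rangle=\langle p',q\rangle=0$. The second then gives
$$t'\langle p,p'\rangle=\langle q,q'\rangle=t\langle p,p'\rangle.\tag{7}$$
So vectors of different frequencies are orthogonal.

Now let $p_e$ and $p'_e$ have frequency $t_e$, for distinct $t_1,\dots,t_\ell$. The single equation $\sum_e(p_e-p_e')=0$ forces $p_e=p_e'$ for every $e$. Its terms can be added in any order, so a banded program can impose it wherever the vectors are located.

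The vectors $p_e$ are mutually orthogonal, so only their norms carry information. A third biclique will project them into a common subspace, where they can have arbitrary inner products.

### 5.2 Removing links

**Definition 4 (Linked program)** A *linked program* is an unlabeled vector program whose variables are partitioned into *cells* of bounded size. Every equation lies within one cell, and each cell has $O(1)$ equations. In addition there are $\ell$ *links* between arbitrary pairs of variables, with each variable in at most two links. A *norm link* requires $\|a\|^2=\|a'\|^2$, and a *vector link* requires $a=a'$. An $\eta$-solution may violate each link by $\eta$.

**Lemma 3** *A linked program can be extended to a banded vector program over $3K_2$, without links and larger by a constant factor. If there are no vector links, then $2K_2$ suffices. Every exact solution of the linked program extends to the new program, after an isometric embedding. Every $\eta$-solution of the new program restricts to an $O((\ell+1)^{3/2}\sqrt\eta)$-solution of the linked program.*

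*Proof* We may assume $\ell\ge1$. Give link $e\in\{1,\dots,\ell\}$ the frequency $t_e=e/\ell$. At each of its two ends $a$, add the four labeled variables (6) with $t=t_e$. Then connect the new variable $p$ to $a$ as follows.

- For a norm link, add a variable $z$, and introduce $a\pm z$ and $p\pm z$ as four unit variables.
- For a vector link, introduce a copy of $a$ with label $5$, and introduce $\frac12(p-a/\sqrt\ell)$ with label $6$.

Order the cells arbitrarily, placing those without links last. Number the $2\ell$ link ends in this order, and add the running sums
$$y_0=0,\qquad y_\nu=y_{\nu-1}\pm\frac{p_\nu}{2\ell},\qquad y_{2\ell}=0.\tag{8}$$
The two ends of each link receive opposite signs. Listing the new variables beside their cells makes the program banded.

*Extending an exact solution.* Suppose the solution lies in $K$. Work in
$$(\mathbb R^\ell\otimes K)\oplus(\mathbb R^\ell\otimes K)\oplus\mathbb R.$$
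Let $f_1,\dots,f_\ell$ be the standard basis of $\mathbb R^\ell$, and put $f=\sum_ef_e/\sqrt\ell$. Embed $K$ in the first summand by $u\mapsto f\otimes u$.

Let $a_e\in K$ be the vector at the first end of link $e$. At both ends of this link, put $p=f_e\otimes a_e$ in the first summand and $q=\sqrt{t_e}\,f_e\otimes a_e$ in the second. For a norm link, put $z=\sqrt{1-\|a_e\|^2}$ in the third.

Labels $1$ and $3$ lie in different summands. Labels $2$ and $4$ are orthogonal across different links because the $f_e$ are orthogonal. They are orthogonal within a link because $\|q\|^2=t_e\|p\|^2$. Labels $5$ and $6$ are orthogonal because $f\perp f_e-f/\sqrt\ell$. The unit constraints and (8) hold, and all vectors lie in the unit ball.

*Restricting an $\eta$-solution.* Both equalities in (7) hold up to $O(\eta)$. Distinct frequencies differ by at least $1/\ell$. Hence $|\langle p,p'\rangle|=O(\ell\eta)$ for ends of different links.

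Let $\Delta_e$ be the difference of the two vectors $p$ of link $e$, with the signs in (8). Summing (8) gives $\|\sum_e\Delta_e\|=O(\ell^2\eta)$. Therefore
$$
\|\Delta_e\|^2=\Big\langle\Delta_e,\sum_{e'}\Delta_{e'}\Big\rangle-\sum_{e'\ne e}\langle\Delta_e,\Delta_{e'}\rangle=O(\ell^2\eta).
$$

At each end of a norm link, the parallelogram law shows that $\|a\|^2+\|z\|^2$ and $\|p\|^2+\|z\|^2$ are both $1+O(\eta)$. So the link is violated by $O(\eta+\|\Delta_e\|)=O(\ell\sqrt\eta)$.

For a vector link with ends $a,a'$, labels $5$ and $6$ give
$$\big\langle a-a',\ \Delta_e-(a-a')/\sqrt\ell\,\big\rangle=O(\eta).$$
Thus $\|a-a'\|^2\le\sqrt\ell\,\big(\|a-a'\|\,\|\Delta_e\|+O(\eta)\big)$. It follows that $\|a-a'\|=O(\ell^{3/2}\sqrt\eta)$. □

## 6 Reducing a general SDP to Lovász theta

**Lemma 4** *Given (SDP), we can construct a linked program with $O(s)$ variables, and a linear map $\Xi$ from their squared norms to the matrix entries on the diagonal and the sparsity pattern. Each entry depends on at most three squared norms. Moreover:*

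1. *Every feasible $X$ agrees with the value of $\Xi$ at some exact solution.*
2. *Every $\eta$-solution yields an $X\succeq0$ with diagonal at most $1$ that agrees with $\Xi$, and satisfies every constraint $A_i\bullet X=b_i$, up to $\mathrm{poly}(s)\,\eta$.*

*If the data matrices are diagonal, there are no vector links.*

*Proof* View $X$ as the Gram matrix of vectors $g_1,\dots,g_d$ in the unit ball. Put $y_i=\|g_i\|^2$. For each off-diagonal position in the sparsity pattern, put $y_{ij}=\|(g_i+g_j)/2\|^2$. These scalars lie in $[0,1]$, and
$$X[i,i]=y_i,\qquad X[i,j]=2y_{ij}-\tfrac12(y_i+y_j).\tag{9}$$
Formula (9) defines $\Xi$. It turns the constraints into linear equations in the scalars, with $O(s)$ terms in total and bounded coefficients.

We first break these into short equations. Add a scalar $y_*$ with $y_*=1$ to carry the constant terms. Rearrange each equation so that both sides have nonnegative coefficients. Divide by a number of order $s$, so that the coefficients on each side sum to at most $1$.

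Compute each side by partial sums $z=z'+\alpha y$, starting from a scalar $z_0$ with $z_0+y_*=1$, and equate the two final sums. Finally, replace each equation $z=z'+\alpha y$, including the case $\alpha=0$, by
$$z+\bar z=1,\qquad z'+\alpha y+\bar z=1.$$
We obtain an equivalent system of $O(s)$ equations in scalars from $[0,1]$. After padding with zero coefficients, each has the form
$$\alpha_1y+\alpha_2y'+\alpha_3y''=1,\qquad\alpha_1,\alpha_2,\alpha_3\in[0,1].\tag{10}$$

Now use three kinds of cells.

- For each $i$, take a cell with the single variable $g_i$. It represents $y_i$.
- For each $y_{ij}$, take a copy of $g_i$, a copy of $g_j$, and their midpoint. The midpoint represents $y_{ij}$.
- For each equation (10), take variables $u_1,u_2,u_3$ representing its three scalars. Introduce the four unit variables $\sqrt{\alpha_1}\,u_1\pm\sqrt{\alpha_2}\,u_2\pm\sqrt{\alpha_3}\,u_3$.

Join the representatives of each scalar by a path of norm links, starting at $g_i$ in the case of $y_i$. Join the copies of $g_i$ by a path of vector links starting at $g_i$.

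A feasible $X$ gives an exact solution. In each cell of the third kind, choose $u_1,u_2,u_3$ orthogonal, with the required squared norms.

Conversely, take an $\eta$-solution. Averaging the squared norms of the four signed sums gives
$$\textstyle\sum_j\alpha_j\|u_j\|^2=1+O(\eta).$$
Errors add along paths of links and along partial sums, each of length $O(s)$. Undoing the scaling multiplies them by $O(s)$. So the Gram matrix of $g_1,\dots,g_d$ has the stated properties. □

Algorithm 1 assembles the reduction. We write $\Xi(x)$ for the value of $\Xi$ at the numbers $r_a(x)$.

---

**Algorithm 1** Reduction to weighted Lovász theta

**Input.** An instance of (SDP) and an accuracy $\epsilon$.
**Output.** An overlay $H$, weights $w$, and integers $w_0,D$.

1. (Encoding) Form the linked program of Lemma 4.
2. (Link removal) Apply Lemma 3. In case (a) of Theorem 2, also apply Lemma 2.
3. (Embedding) Apply Lemma 1 to the resulting program, which has $N=O(s)$ variables.
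4. (Penalty) For a sufficiently large $M=\mathrm{poly}(s/\epsilon)$, put
$$f(x)=C\bullet\Xi(x)-M\phi(x)-M'\delta(x),\qquad M'=(c_0MN)^2/\epsilon.$$
5. (Rounding) Put $D=\lceil8(|V(H)|+1)/\epsilon\rceil$. Round each coefficient of $Df$, including the constant, to an integer within distance $1$. Write the result as $w^Tx-w_0$.

---

*Proof (Theorem 2)* The lemmas give the size of $H$ and the bandwidth of its base. The coefficients of $Df$ have magnitude $\mathrm{poly}(s/\epsilon)$. Computing them takes $O(s)$ arithmetic operations and square roots, at $O(\log(s/\epsilon))$ bits of precision. Every vertex lies in a clique from (4), so its coefficient in $f$ is at least $M'-O(M+s)$. The weights are therefore positive for large $M$.

An optimal solution of (SDP) yields a point of $\mathrm{TH}(H)$ with $\delta=\phi=0$ and $f=\mathrm{OPT}$. On all of $\mathrm{TH}(H)$, maximizing a quadratic in $\sqrt\delta$ gives
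$$
f=C\bullet\Xi-M\psi+c_0MN\sqrt\delta-M'\delta\ \le\ C\bullet\Xi-M\psi+\epsilon/4.\tag{11}
$$

Put $v=(\vartheta(H,w)-w_0)/D$. On $\mathrm{TH}(H)$, the function $(w^Tx-w_0)/D$ differs from $f$ by at most $\epsilon/8$. Hence $v\ge\mathrm{OPT}-\epsilon/8$.

Now suppose $w^Tx\ge\vartheta(H,w)-1$. Then $f(x)\ge v-\epsilon/4$, and (11) gives
$$v+M\psi(x)\le C\bullet\Xi(x)+\epsilon/2.\tag{12}$$
Both $|\mathrm{OPT}|$ and $|C\bullet\Xi(x)|$ are $O(s)$. Therefore $\psi(x)=O(s/M)$.

Applying Lemmas 1–4 in turn gives an $X\succeq0$ with diagonal at most $1$. It agrees with $\Xi(x)$, and satisfies the constraints, up to
$$\mathrm{poly}(s)\,\psi(x)^{1/4}.\tag{13}$$
Choose $M$ so that this error is at most $\epsilon$ and $|C\bullet X-C\bullet\Xi(x)|\le\epsilon/2$. Since $\psi(x)\ge0$, inequality (12) gives $v\le C\bullet X+\epsilon$. This proves (1). By (9), each entry of $\Xi(x)$ reads at most six coordinates of $x$. □

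## 7 Exact and approximate conversions

### 7.1 Exact conversions need large blocks

*Proof (Theorem 3(a))* Consider the following banded program over $2K_2$. Start with a unit variable $u_0$ and a copy $o_0=u_0$. For $j=1,\dots,2d$, take variables $a_j,b_j,a_j',b_j'$ with labels $1,3,2,4$, and impose
$$
u_{j-1}=a_j+b_j,\qquad a_j-b_j=a_j'+b_j',\qquad u_j=a_j'-b_j',
$$
$$
o_j=o_{j-1},\qquad z_j=\tfrac12(o_j+u_j).
$$

Take an exact solution. For $c\in\{1,2\}$, let $R_c$ be the reflection that fixes the span of the vectors with label $c$ and negates its orthogonal complement. Then $u_j=R^ju_0$ for the orthogonal matrix $R=R_2R_1$. Writing $T_j$ for the Chebyshev polynomials, we get
$$
2\|z_j\|^2-1=\langle u_0,R^ju_0\rangle=\Big\langle u_0,\ T_j\Big(\frac{R+R^T}2\Big)u_0\Big\rangle.
$$
By the spectral theorem, these $2d$ numbers form a point of
$$\mathcal M=\mathrm{conv}\{(T_1(t),\dots,T_{2d}(t)):-1\le t\le1\}.$$
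Conversely, the point of the curve with $t=\cos\theta$ is attained in the plane, by two reflections whose product is the rotation through $\theta$.

Apply Lemmas 2 and 1 to obtain an overlay $H$ with $N=\Theta(d)$ vertices. The slice $\{x\in\mathrm{TH}(H):\delta(x)=\phi(x)=0\}$ maps affinely into $\mathcal M$. Its image is convex and contains the curve, so it equals $\mathcal M$.

A lift of $\mathrm{TH}(H)$ thus gives a lift of $\mathcal M$ with the same blocks. The set $\mathcal M$ is affinely equivalent to the set in Proposition 3, so some block has size at least $d+1$. □

### 7.2 Two bicliques admit approximate conversions

*Proof (Theorem 3(b))* Let $\eta=\epsilon/(32n^2)$. Choose a set $\Theta$ of $O(1/\eta)$ angles such that every angle in $[0,\pi/2]$ is within $\eta$ of one of them. At angle $\theta$, assign to the labels $1,3,2,4$ the lines in $\mathbb R^2$ with directions $0$, $\pi/2$, $\theta$ and $\theta+\pi/2$.

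For each $\theta\in\Theta$, take a matrix $Y_\theta\succeq0$ with $2\times2$ blocks $Y_\theta[i,j]$, where $0\le i,j\le n$. For each labeled vertex $i$, require $e^TY_\theta[i,i]e=0$, where $e$ is a unit normal to its line. Put
$$X[i,j]=\sum_{\theta\in\Theta}\operatorname{tr}Y_\theta[i,j].$$
Decomposing each $Y_\theta$ into rank-one terms expresses $X$ as a sum of Gram matrices of planar vectors, with the labeled vectors on their lines. Hence $X\succeq0$, and $X$ vanishes on both bicliques.

Impose in addition
$$X[0,0]=1,\qquad|X[0,i]-X[i,i]|\le2\eta,\qquad|X[i,j]|\le2\eta\ \text{ on base edges}.\tag{14}$$
Let $\mathcal K$ be the resulting set of vectors $(X[i,i])_{i=1}^n$. These constraints only read entries of $Y_\theta$ within the bags of the base, enlarged by $0$. By Proposition 1(ii), $\mathcal K$ has a lift with $O(n/\eta)$ blocks of size at most $2\omega+2$.

We first show that $\mathrm{TH}(G)\subseteq\mathcal K$. Given a representation, let $P_1,P_2$ project onto the spans of labels $1$ and $2$. By the normal form for two projections [17], the space is an orthogonal sum of invariant lines and planes. Pad each line to a plane. On each plane, $P_1$ and $P_2$ then project onto lines with directions $0$ and some $\theta\in[0,\pi/2]$.

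Round each angle to $\Theta$, and rotate the components of the vectors with labels $2$ and $4$ accordingly. Every vector keeps its norm and moves by at most $\eta$, so (14) holds. Summing over the planes with the same rounded angle gives the matrices $Y_\theta$.

Conversely, let $x\in\mathcal K$ arise from $X$. Correct the off-diagonal entries in (14) so that the linear constraints of (LT) hold exactly. The correction $E$ has spectral norm at most $2(n+1)\eta\le\epsilon/(8n)$. By (3), the matrix
$$(X+E+\epsilon X^\circ)/(1+\epsilon)$$
is feasible in (LT). Let $x'$ and $x^\circ$ be the points of $\mathrm{TH}(G)$ given by this matrix and by $X^\circ$. Then $x-x'=\epsilon(x'-x^\circ)$, so $\|x-x'\|_\infty\le\epsilon$. □

### 7.3 Three bicliques do not

*Proof (Theorem 3(c))* Apply Steps 1–3 of Algorithm 1 to an instance of order $d\ge2$ with $m=0$ and a fully dense $C$. This gives an overlay $H$ with $N=\Theta(d^2)$ vertices. The map $\Xi$ now outputs a whole matrix, and the feasible set of the instance is
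$$\mathcal B=\{X\in\mathbb S_+^d:X[j,j]\le1\ \ \forall j\}.$$

Let $\mathcal K$ be a convex set within $\gamma\le1$ of $\mathrm{TH}(H)$. Moving a point by $\gamma$ changes $\delta$ and $\phi$ by at most $c_1N\gamma$, for a constant $c_1$. Put
$$\mathcal B'=\{\Xi(x):x\in\mathcal K,\ \ \delta(x)\le c_1N\gamma,\ \ \phi(x)\le c_1N\gamma\}.$$

Every matrix in $\mathcal B$ comes from a point of $\mathrm{TH}(H)$ with $\delta=\phi=0$. It therefore lies within $O(\gamma)$ of $\mathcal B'$. Conversely, each $x$ in the definition of $\mathcal B'$ lies within $\gamma$ of a point of $\mathrm{TH}(H)$ with $\psi=O(N^{3/2}\sqrt\gamma)$. By (13), the sets $\mathcal B$ and $\mathcal B'$ are within $\mathrm{poly}(N)\,\gamma^{1/8}$ of each other.

Take $\gamma=N^{-c}$, with $c$ so large that their distance in the Frobenius norm is at most $1/(4d)$. The set $\mathcal B$ contains the Frobenius ball of radius $1/d$ around $I/d$. So the support function of $\mathcal B'-I/d$ lies between $3/4$ and $5/4$ times that of $\mathcal B-I/d$. It follows that
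$$\tfrac23(\mathcal B-I/d)\ \subseteq\ \mathcal B'-I/d\ \subseteq\ \tfrac43(\mathcal B-I/d).$$

Intersect with the matrices of trace zero, and scale by $3/2$. This gives a set $\mathcal S$ with $\mathcal D\subseteq\mathcal S\subseteq2\mathcal D$. A lift of $\mathcal K$ gives a lift of $\mathcal S$ with two more blocks of size one. Proposition 4, with $\beta=N^{1/4}$ and $d=\Theta(\sqrt N)$, completes the proof. □

## 8 Conclusion

Bounded clique-width makes the weighted stable set problem easy, but its semidefinite relaxation remains as hard as general bounded semidefinite programming. For overlays of graphs of bounded treewidth, the results are as follows.

| Pattern | Exact lift with bounded blocks | Polynomial-size approximate lift with bounded blocks | Weighted Lovász theta |
|---|---|---|---|
| Co-chordal, including one biclique | always | always | $O(n^{1.5}L)$ time |
| Two bicliques | not always | always | encodes bounded linear programs |
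| Three bicliques | not always | not always | encodes bounded SDPs |

Co-chordality is the exact boundary for lifts with bounded blocks. We have not determined which of the remaining patterns encode all bounded SDPs, nor the smallest clique-width at which this happens. It also remains open whether a reduction of nearly linear size exists with unit weights.
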